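# DirCut: Learning DNN Partitions at Any Depth without a Linear Latency Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online methods for collaborative edge inference learn where to split a deep neural network (DNN) between a device and an edge server. Their guarantees typically assume a chain of layers whose latency is a fixed linear function of a few features. We remove the chain, linearity and stationarity assumptions together. The network is any acyclic graph with $n$ layers and width $w$. Computing times are unknown monotone submodular functions of the partition, which on a chain means any monotone functions. These functions and the bandwidth may change in every round, and each request reveals only its noisy front-end and back-end latency. For $K$ device types and $T$ requests, our algorithm DirCut has regret $O(w\log(nT)\,K^{1/3}(T\log T)^{2/3})$. Earlier bounds that cover this problem are polynomial in $n$. We prove a lower bound of order $K^{1/3}T^{2/3}$ on every network with at least $(T/K)^{1/3}$ layers, so at bounded width DirCut is optimal there up to logarithms. If only the end-to-end latency is observed, logarithmic dependence on $n$ is impossible. Finally, for chains with profiled devices that arrive at random, sharing back-end feedback removes the dependence on $K$.

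## I. Introduction

Mobile devices often cannot run a DNN fast enough on their own. In collaborative edge inference, the device runs the first part of the network and uploads the intermediate tensors, and an edge server runs the rest [2], [3]. The best split depends on the device speed, the server load and the wireless rate, which are rarely known in advance.

Online learning addresses this by estimating latency from past requests. Autodidactic Neurosurgeon [4] fits a linear model to features of the partition point. Wu et al. [1] extend this approach to many users in the CANS system. CANS observes the front-end and back-end latency separately, shares the former within each device type, and shares the latter among all devices. Its regret grows as $\sqrt T$.

That guarantee requires the layers to form a chain, the latency to be exactly linear, and the coefficients to stay fixed. However, modern networks branch, inter-layer optimization makes latency non-additive, and links and servers fluctuate [3], [4]. Without these assumptions, known bandit bounds grow polynomially with the number of layers, which is the cost that the linear model was introduced to avoid.

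We show that the separate feedback used in CANS avoids this cost by itself. The reason is that moving work to the device increases one computing time and decreases the other. Our contributions are as follows.

1. We design DirCut, whose regret is logarithmic in the number of layers for any network graph, under arbitrarily changing conditions (Theorem 1).
2. For chains with offline device profiles and random arrivals, we obtain a regret bound that does not depend on the number or diversity of the devices (Theorem 2).
3. We prove lower bounds that match Theorem 1 up to logarithms for deep networks of bounded width. They also show that separate feedback, submodularity and a polynomial dependence on the width are all needed (Theorem 3).

**Notations.** We write $[d]=\{1,\dots,d\}$ and use natural logarithms. For a distribution $\pi$ and a function $h$, we write $\pi h=\sum_s\pi(s)h(s)$. The point mass at $s$ is $\delta_s$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides logarithms. Throughout, $T\ge3$.

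## II. Related Work

| Approach | Network | Computing time | Time-varying | Regret |
|---|---|---|---|---|
| CANS [1] | chain | linear in $d$ features | no | $\tilde O(d\sqrt T)$ |
| Unstructured bandits [7] | any | arbitrary | yes | $\tilde O(\sqrt{NT})$ |
| Linear bandits [8] | any | additive over layers | yes | $\tilde O(\sqrt{wnT})$ |
| Convex bandits [11] | any | submodular | yes | $\tilde O(n^{3/2}\sqrt T)$ |
| DirCut | any | monotone submodular | yes | $\tilde O(wT^{2/3})$ |

*Table I. Guarantees for one device type. $N$ is the number of partitions.*

**Collaborative Edge Inference.** With known latencies, the best partition is found by enumeration on a chain [2] and by a minimum cut on a graph [3]. The online methods [1], [4], [5] use linear models. Kao et al. [6] allow adversarial costs on task graphs, with feedback on individual nodes and edges and regret polynomial in the graph size.

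**Structured Bandits.** Hazan and Kale [9] obtain regret $O(nT^{2/3})$ for bandit submodular minimization on $n$ elements by threshold rounding of the Lovász extension. That extension also reduces the problem to convex bandits in dimension $n$ [10], where the best bound we know is [11]. Monotonicity yields $T^{2/3}$ rates in posted pricing [12], where a fixed grid of prices is adequate. Here no fixed subset of partitions is adequate, because any layer may carry most of the latency.

We borrow several ideas. Estimating the loss of an action by mixing a small amount of it into a stationary random point is the kernel method of Bubeck, Lee and Eldan [13]. The stationarity property of the Dirichlet law is classical [14]. We also use fixed share [15] and cross-learning [16]. The new steps are a variance bound for the Dirichlet kernel that depends only on $\log N$, a truncation whose bias is controlled by monotonicity, and a correction for the unknown bandwidth.

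## III. Problem Formulation

### A. DNN Partitioning on a Network Graph

**DNN Partitioning.** The network is a directed acyclic graph on a set $V$ of $n\ge1$ layers. A *partition* is the set $p\subseteq V$ of layers run on the device. It must contain all predecessors of each of its members. The family $\mathcal P$ of partitions contains $\emptyset$ and $V$, and it is closed under union and intersection.

The *width* $w$ is the largest number of layers no two of which are joined by a directed path. By Dilworth's theorem, $V$ splits into $w$ totally ordered sets, and a partition takes a prefix of each. Hence
$$N:=|\mathcal P|\le(1+n/w)^w .$$
A function $h$ on $\mathcal P$ is *submodular* if $h(p\cup p')+h(p\cap p')\le h(p)+h(p')$ for all $p,p'$.

**Inference Latency.** Let $\psi(p)\in[0,1]$ be the known, normalized amount of data uploaded under $p$. A tensor produced by layer $v$ and read by a nonempty set $D$ of layers is uploaded exactly when $\mathbf 1[v\in p]-\mathbf 1[D\subseteq p]=1$. For the raw input, the first indicator is replaced by $1$. Therefore $\psi$ is submodular and $\psi(V)=0$.

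In round $t$, let $f_t$ and $g_t$ be the computing times of the device and the server, and let $\tau_t$ be the inverse bandwidth. The back-end and end-to-end latencies are
$$b_t=g_t+\tau_t\psi,\qquad \ell_t=f_t+b_t .$$

**Assumption 1.** The functions $f_t,g_t:\mathcal P\to[0,1]$ are submodular, and $\tau_t\in[0,1]$. Moreover, $f_t$ is nondecreasing with $f_t(\emptyset)=0$, and $g_t$ is nonincreasing with $g_t(V)=0$.

**Remark 1.** On a chain every function is submodular, so only monotonicity is assumed. After rescaling, this includes the model of [1] with nonnegative coefficients. On a graph, the assumption covers sums of arbitrary nonnegative layer times, increasing concave functions of such sums that vanish at zero, and critical-path times under parallel execution.

### B. Multiuser Online Learning

There are $M$ devices in $K$ known groups. In round $t$, the environment uses the past to choose an active device $m_t$, a triple $(f_t,g_t,\tau_t)$ and a reference partition $p_t^*$. The learner sees only $m_t$, selects $p_t$, and observes
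$$z_t^f=f_t(p_t)+\eta_t^f,\qquad z_t^b=b_t(p_t)+\eta_t^b .$$
This is the feedback of [1]. Neither layer times nor the bandwidth are observed.

**Assumption 2.** Given the past and all choices in round $t$, each of $\eta^f_t,\eta^b_t$ is centered and 1-sub-Gaussian.

The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(p_t^*)\big).$$
For each group, list the references of the rounds in which it is active, and split the list into maximal constant *runs*. We require the total number of runs to be at most a known integer $\Lambda\le T$. Thus $\Lambda=K$ covers one fixed partition per group, and each further unit allows one change.

## IV. Algorithm

### A. Exponential Weights and Its Limitations

Exponential weights keeps a distribution $\pi$ on $\mathcal P$. It needs to estimate the whole function $\ell_t$ from one request, and there are two obstacles.

- **Unbiased estimates have variance of order $N$.** On a chain, the front-end latency of $y$ is a useful lower bound for nearby partitions $s\supseteq y$. On a graph, $\pi$ may be concentrated on incomparable partitions, and this bound gives nothing.
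- **The back-end latency is not monotone.** It includes $\tau_t\psi$, which can oscillate from layer to layer and has an unknown coefficient.

### B. Exponential Weights with Dirichlet Cuts

Set
$$H=\log(NT),\quad J=\Big(\frac{T\log^4T}{\Lambda}\Big)^{1/3},\quad \lambda=\frac1{J+1},\quad \gamma=\frac{\log^2T}{J^2},\quad \xi=\frac{60H\log T}{J}.$$
If $\xi>1$, our upper bounds hold for any algorithm. We therefore assume $\xi\le1$, so that $60\le J\le T$ and $1/\lambda\le2J$.

**Dirichlet exploration.** For a distribution $W$ on $\mathcal P$ and a real number $u$, define
$$C(W,u)=\{v\in V:\ W(\{s:v\in s\})\ge u\}.$$
This set is a partition. It is empty for $u>1$ and equals $V$ for $u\le0$.

Given $\pi$ with full support, draw independently
$$S\sim\pi,\qquad W'\sim\mathrm{Dirichlet}(J\pi),\qquad B\sim\mathrm{Beta}(1,J),\qquad U\sim\mathrm{Unif}(0,1).$$
Put $W=(1-B)W'+B\delta_S$ and
$$Y=C(W,U),\qquad Y^-=C\Big(W',\frac U{1-B}\Big),\qquad Y^+=C\Big(W',\frac{U-B}{1-B}\Big).$$
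The sets $Y^-$ and $Y^+$ are what $Y$ would be if $S$ were replaced by $\emptyset$ and by $V$. In particular,
$$Y^-\subseteq Y^+,\qquad Y=Y^-\cup(S\cap Y^+). \tag{1}$$
The algorithm plays from the law $\mu$ of $Y$. This law has full support, since $W(y)>2/3$ and $1/3<U<2/3$ imply $Y=y$.

**Truncated latency estimates.** Define
$$L(s,y)=\frac{\mathbb P(Y=y\mid S=s)}{\mu(y)},\qquad \mathcal E=\{L(S,Y)>2\}.$$
The event $\mathcal E$ is the source of large variance, so we remove it. Let
$$k^f(s,y)=\mathbf 1[y\ne\emptyset]\,\frac{\mathbb P(Y=y,\mathcal E^c\mid S=s)-\mathbb P(Y^-=y,\mathcal E^c\mid S=s)}{\lambda\mu(y)},$$
$$k^+(s,y)=\mathbf 1[y\ne V]\,\frac{\mathbb P(Y=y,\mathcal E^c\mid S=s)-\mathbb P(Y^+=y,\mathcal E^c\mid S=s)}{\lambda\mu(y)}.$$
Define $k^\circ$ in the same way as $k^+$, with $\mathcal E$ in place of $\mathcal E^c$.

**Bandwidth correction.** Removing $\mathcal E$ drops the transmission term $\tau_t r(s)$, where
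$$r(s)=\sum_y\mu(y)k^\circ(s,y)\psi(y)$$
is known. We restore this term by pooling partitions with similar $|r|$. The *bins* are the sets $\{s:2^{i-1}<J|r(s)|\le2^i\}$ for integers $i\ge1$. Define $k^b$ and an offset $o$ in three cases.

1. If $|r(s)|\le1/J$, set $k^b(s,y)=k^+(s,y)$ and $o(s)=1/J$.
2. If $s$ lies in a bin $A$ with $\pi(A)\ge\xi$, set
$$k^b(s,y)=k^+(s,y)+\sum_{s'\in A}\frac{\pi(s')}{\pi(A)}\frac{r(s)}{r(s')}k^\circ(s',y),\qquad o(s)=\frac{2\xi}{\pi(A)}. \tag{2}$$
3. If $s$ lies in a bin $A$ with $\pi(A)<\xi$, set $k^b(s,y)=0$ and $o(s)=0$.

**Algorithm 1 (DirCut).** Each group starts with the uniform distribution on $\mathcal P$. In round $t$:

1. Take the distribution $\pi$ of the group of $m_t$, and form $\mu,k^f,k^b,o$.
2. Run the request with $p_t\sim\mu$, and observe $z^f_t$ and $z^b_t$.
3. Set $\hat\ell_t(s)=k^f(s,p_t)z^f_t+k^b(s,p_t)z^b_t-o(s)$ for all $s$.
4. Update the group's distribution by
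$$\pi(s)\leftarrow\Big(1-\frac1T\Big)\frac{\pi(s)e^{-\gamma\hat\ell_t(s)}}{\sum_{s'}\pi(s')e^{-\gamma\hat\ell_t(s')}}+\frac1{NT}. \tag{3}$$

### C. Theoretical Performance Guarantee

All proofs are in the supplementary material.

**Theorem 1.** Under Assumptions 1 and 2, on every network graph, DirCut satisfies
$$\mathrm{Reg}(T)=O\big(\log(NT)\,\Lambda^{1/3}(T\log T)^{2/3}\big).$$
Here $\log(NT)\le w\log(1+n/w)+\log T$.

**Case study.** Suppose that conditions are stationary, each device makes $T_1$ requests, and front-end latencies within a group differ by at most $\epsilon$ at every partition. The optimum of one group member is then $2\epsilon$-optimal for all the others. Hence the average regret per device, measured against each device's own optimum, is
$$\tilde O\big(w\,(K/M)^{1/3}\,T_1^{2/3}\big)+2\epsilon T_1 .$$

We next consider offline profiles and back-end sharing. Suppose that device $m$ has a profile $\hat f_m:\mathcal P\to[0,1]$, obtained for example from offline runs as in [1], [4].

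**Theorem 2.** Let the network be a chain, and let Assumptions 1 and 2 hold. Suppose that $m_t$ is drawn from a fixed known distribution, independently of the past and of $b_t$, and that $\max_p|f_t(p)-\hat f_{m_t}(p)|\le\rho$. Then a variant of DirCut satisfies
$$\mathrm{Reg}(T)\le O\big(\log(nT)\,(T\log T)^{2/3}\big)+2\rho T$$
against every fixed assignment of one partition to each device.

This bound contains neither $M$ nor $K$, even if all devices have different profiles and different optima.

**Theorem 3.** In each setting below, every algorithm suffers the stated regret on some sequence fixed in advance. In (b)–(d), $\Lambda=1$.

- **(a) Every network.** If $n\ge8$ and $T\ge512\Lambda$, the regret is $\Omega(\min\{\sqrt{\Lambda nT},\Lambda^{1/3}T^{2/3}\})$. This holds with additive computing times and a known front-end.
- **(b) Width.** If $T\ge w^2$, the regret is $\Omega((wT)^{2/3})$ on some network of width $w$ with $O((wT)^{1/3})$ layers.
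- **(c) End-to-end feedback.** If only $z_t^f+z_t^b$ is observed, the regret on a chain with $n\ge4$ layers is $\Omega(\min\{T,\sqrt{nT}\})$.
- **(d) No submodularity.** If submodularity is dropped from Assumption 1, the regret on two parallel chains with $n/2\ge4$ layers each is $\Omega(\min\{T,\sqrt{nT}\})$.

Theorems 1 and 3(a) show that the minimax regret is $\tilde\Theta(\Lambda^{1/3}T^{2/3})$ on every network of bounded width with $n\ge(T/\Lambda)^{1/3}\ge8$. The proof of (a) can use a different device for each run, so Theorem 2 fails for arbitrary arrival orders.

### D. Computation and Communication Complexity

The proof of Theorem 1 uses only the four properties in Lemma 4. As in exploration by optimization [17], one may therefore search for any $\mu,k^f,k^b,o$ with these properties instead of evaluating Dirichlet integrals.

Take $\mu(y)$, $\mu(y)k^f(s,y)$, $\mu(y)k^b(s,y)$ and $o(s)$ as variables. Assumption 1 defines a polytope with $O(N^2)$ facets, so linear programming duality turns properties (i) and (ii) into polynomially many linear constraints. Property (iii) bounds a sum of quadratic-over-linear terms, and (iv) is polyhedral. The result is a feasible second-order cone program of size polynomial in $N$, and hence polynomial in $n$ at bounded width.

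Each request carries one partition from the server to the device and two latency values back. Unlike [1], we do not try to reduce the number of these exchanges.

## V. Conclusion

Separate front-end and back-end feedback makes DNN partitioning learnable with regret logarithmic in the depth, for general graphs, nonlinear computing times and changing conditions. The price is a $T^{2/3}$ rate, which is unavoidable on deep networks. Our results are theoretical, and the constants are not optimized. When the linear model is exact or the network is shallow, the $\sqrt T$ bounds in Table I are smaller. It remains open to close the gap between $w^{2/3}$ and $w$, to obtain running time polynomial in $w$, and to extend Theorem 2 beyond chains.

# Supplementary Material

## Notations

In Lemmas 1–4, $\pi$ is a fixed distribution with full support.

We use the standard Gamma representation of the Dirichlet law. If $G_s\sim\mathrm{Gamma}(J\pi(s),1)$ are independent, then $\Gamma=\sum_sG_s$ has law $\mathrm{Gamma}(J,1)$ and is independent of $G/\Gamma\sim\mathrm{Dirichlet}(J\pi)$. Also, $\mathbb Ee^{\theta G_s}=(1-\theta)^{-J\pi(s)}$ for $\theta<1$.

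Write $\iota(y)=\log(1/\mu(y))$. The entropy of $\mu$ is at most $\log N$, and $\mu(\iota>H+u)\le e^{-u}$ for $u\ge0$. Since $H\ge1$, it follows that
$$\mu\iota\le H,\qquad \mu\iota^2\le H^2+2H+2\le5H^2. \tag{4}$$

## Proofs of the Regret Upper Bounds

**Lemma 1 (Inserting one partition).**

- (i) $W\sim\mathrm{Dirichlet}(J\pi)$, and $\mathbb P(S=s\mid W,U)=W(s)$.
- (ii) $Y^-$ and $Y^+$ are independent of $S$. Their laws are $(1-\lambda)\mu+\lambda\delta_\emptyset$ and $(1-\lambda)\mu+\lambda\delta_V$.
- (iii) Let $h$ be submodular, and put $h^\pm(s)=\lambda^{-1}\mathbb E[h(Y)-h(Y^\pm)\mid S=s]$. If $h(\emptyset)=0$, then $h^-\le h$ and $\pi h^-=\mu h$. If $h(V)=0$, then $h^+\le h$ and $\pi h^+=\mu h$.

*Proof.* (i) Adding an independent unit exponential variable to $G_s$ shows that, given $S=s$, the law of $W$ is $\mathrm{Dirichlet}(J\pi+\delta_s)$. Its density relative to $\mathrm{Dirichlet}(J\pi)$ is $W(s)/\pi(s)$. Averaging over $s$ and applying Bayes' rule prove both claims.

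(ii) Both sets are functions of $(W',B,U)$. Given $B$, each of their thresholds falls in $(0,1)$ with probability $1-B$ and is then uniform. Otherwise $Y^-=\emptyset$, respectively $Y^+=V$. Now use $\mathbb EB=\lambda$ and the fact that $W'$ and $W$ have the same law.

(iii) Condition on $S=s$. By (1) and submodularity applied to $Y^-$ and $s\cap Y^+$,
$$h(Y)-h(Y^-)\le h(s\cap Y^+)-h(s\cap Y^-).$$
By (ii), the right side has mean $\lambda(h(s)-h(\emptyset))$, so $h^-\le h-h(\emptyset)$. Part (ii) also gives $\pi h^-=\mu h-h(\emptyset)$ and $h^+=h^--h(V)+h(\emptyset)$. The claims follow. ∎

**Lemma 2 (Likelihood ratios).** For every $y$, writing $L=L(s,y)$,
$$\sum_s\pi(s)L\,\mathbf 1[L>2]\le\frac{8\iota(y)}J,\qquad \sum_s\pi(s)\big(L\,\mathbf 1[L\le2]-1\big)^2\le\frac{4\iota(y)}J .$$
In particular, $\mathbb P(\mathcal E)\le8H/J$.

*Proof.* Take $\Gamma\sim\mathrm{Gamma}(J,1)$ independent of everything else, and put $G=\Gamma W$. Since $Y$ is a function of $(W,U)$, Lemma 1(i) gives
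$$\mathbb E[G_s\mid Y=y]=J\,\mathbb P(S=s\mid Y=y)=J\pi(s)L(s,y)>0 .$$
Let $\theta_s=1-1/L(s,y)<1$. By Jensen's inequality,
$$\exp\Big(\sum_s\theta_s\,\mathbb E[G_s\mid Y=y]\Big)\le\frac{\mathbb E\exp(\sum_s\theta_sG_s)}{\mu(y)}=\frac{\prod_sL(s,y)^{J\pi(s)}}{\mu(y)} .$$
With $\phi(x)=x-1-\log x$, taking logarithms gives
$$J\sum_s\pi(s)\phi(L(s,y))\le\iota(y).$$
The inequality $\phi(x)\ge(x-1)^2/(2\max\{1,x\})$ yields $\phi(x)\ge(x-1)^2/4$ for $x\le2$, and $\phi(x)\ge x/8\ge1/4$ for $x>2$. This proves both bounds. Averaging the first over $y\sim\mu$ and using (4) bounds $\mathbb P(\mathcal E)$. ∎

The next lemma shows that removing $\mathcal E$ costs little, even after division by $\lambda$.

**Lemma 3 (Truncation cost).** If $h:\mathcal P\to[0,1]$ is nondecreasing or nonincreasing, then for either sign,
$$\lambda^{-1}\,\mathbb E\big[|h(Y)-h(Y^\pm)|\,\mathbf 1_{\mathcal E}\big]\le\xi .$$

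*Proof.* Let $Q_y=\{s:L(s,y)>2\}$ and $\mathcal Y=\{y:\iota(y)\le2H\}$. Then $\mathbb P(Y\notin\mathcal Y)\le Ne^{-2H}\le T^{-2}$. Lemma 2 gives $J\pi(Q_y)\le8H$ for $y\in\mathcal Y$.

Put $X=\max_{y\in\mathcal Y}W(Q_y)$. With $G=\Gamma W$ as above, Jensen's inequality gives
$$J\,\mathbb EX=\mathbb E\max_{y\in\mathcal Y}\sum_{s\in Q_y}G_s\le2\log\sum_{y\in\mathcal Y}2^{J\pi(Q_y)}\le2(H+8H\log2)\le14H .$$

Let $\beta=2\log T/J$, so that $\mathbb P(B>\beta)\le e^{-J\beta}=T^{-2}$. If $B\le\beta$, then
$$C(W,U+\beta)\subseteq Y^-\subseteq Y\subseteq Y^+\subseteq C(W,U-\beta).$$
In that case, monotonicity gives
$$|h(Y)-h(Y^\pm)|\le D:=|h(C(W,U))-h(C(W,U\mp\beta))| .$$
For fixed $W$, the map $u\mapsto h(C(W,u))$ is monotone with values in $[0,1]$. Integrating over $u$ gives $\mathbb E[D\mid W]\le\beta$.

Both $D$ and $Y$ are functions of $(W,U)$, and $\mathbb P(\mathcal E\mid W,U)=W(Q_Y)$ by Lemma 1(i). Therefore
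$$\mathbb E\big[D\,\mathbf 1_{\mathcal E}\,\mathbf 1[Y\in\mathcal Y]\big]\le\mathbb E[DX]\le\beta\,\mathbb EX\le\frac{28H\log T}{J^2}.$$
The events $B>\beta$ and $Y\notin\mathcal Y$ add at most $2/T^2\le2/J^2$. Multiplying by $1/\lambda\le2J$ completes the proof. ∎

**Lemma 4 (Latency estimator).** Let $(f,g,\tau)$ satisfy Assumption 1, with $b=g+\tau\psi$ and $\ell=f+b$. Define
$$\tilde\ell(s)=\sum_y\mu(y)\big[k^f(s,y)f(y)+k^b(s,y)b(y)\big]-o(s),\qquad \kappa=1+|k^f|+|k^b| .$$
Then:

- (i) $\tilde\ell\le\ell$ everywhere.
- (ii) $\mu\ell-\pi\tilde\ell\le O(H\log^2T/J)$.
- (iii) $\sum_{s,y}\pi(s)\mu(y)\kappa(s,y)^2=O(HJ)$.
- (iv) $\gamma\kappa\le1/3$ and $0\le o\le2$ everywhere.

*Proof.* **Front-end bias.** Since $f(\emptyset)=0$,
$$\tilde f(s):=\sum_y\mu(y)k^f(s,y)f(y)=f^-(s)-\lambda^{-1}\mathbb E\big[(f(Y)-f(Y^-))\mathbf 1_{\mathcal E}\mid S=s\big].$$
The subtracted term is nonnegative, and its $\pi$-mean is at most $\xi$ by Lemma 3. Lemma 1 gives $\tilde f\le f$ and $\pi\tilde f\ge\mu f-\xi$.

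**Back-end bias.** Since $g(V)=0$ and $g$ is nonincreasing,
$$e(s):=\sum_y\mu(y)k^\circ(s,y)g(y)=\lambda^{-1}\mathbb E\big[(g(Y)-g(Y^+))\mathbf 1_{\mathcal E}\mid S=s\big]\ge0,$$
and $\pi e\le\xi$ by Lemma 3. By the definition of $r$,
$$\sum_y\mu(y)k^\circ(s,y)b(y)=e(s)+\tau r(s). \tag{5}$$
Hence
$$b^\circ(s):=\sum_y\mu(y)k^+(s,y)b(y)+\tau r(s)=b^+(s)-e(s).$$
The function $b$ is submodular and $b(V)=0$. Lemma 1 therefore gives $b^\circ\le b\le2$ and $\pi b^\circ\ge\mu b-\xi$.

We compare $\tilde b:=\tilde\ell-\tilde f$ with $b^\circ$ in the three cases of the definition.

1. Here $|\tau r(s)|\le1/J$, so $b^\circ-2/J\le\tilde b\le b^\circ$.
2. Within a bin, $|r(s)/r(s')|\le2$. By (5), the sum in (2) contributes $\tau r(s)$ plus an error of absolute value at most $2\pi e/\pi(A)\le o(s)$. Thus $b^\circ-4\xi/\pi(A)\le\tilde b\le b^\circ$.
3. Here $\tilde b=0\le b$ and $b^\circ-\tilde b\le2$, while $\pi(A)<\xi$.

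In all cases $\tilde b\le b$, which proves (i). Each bin contributes at most $4\xi$ to $\pi(b^\circ-\tilde b)$. Since $J|r|\le J/\lambda\le2T^2$, there are at most $5\log T$ nonempty bins. Hence
$$\mu\ell-\pi\tilde\ell\le2\xi+2/J+20\xi\log T,$$
which proves (ii).

**Second moment.** Let
$$q^\pm(s,y)=\mathbb P(Y^\pm=y,\mathcal E\mid S=s)/\mu(y),$$
except that $q^-(s,\emptyset)=q^+(s,V)=0$. Lemma 1(ii) gives $0\le q^\pm\le1-\lambda$. By Lemma 2, the mean of $q^\pm$ under $\pi\otimes\mu$ is at most $8H/J$.

Apart from the endpoints where the kernels are zero,
$$\lambda k^f=L\mathbf 1[L\le2]-1+\lambda+q^-,\qquad \lambda k^+=L\mathbf 1[L\le2]-1+\lambda+q^+,$$
$$\lambda k^\circ=L\mathbf 1[L>2]-q^+ .$$
Thus $|k^f|,|k^+|\le4J$. By Lemma 2 and (4), each has second moment at most
$$3\lambda^{-2}\big(4H/J+\lambda^2+8H/J\big)=O(HJ).$$

For a bin with $\pi(A)\ge\xi$, let $\bar q_A(y)\in[0,1]$ be the $\pi$-average of $q^+(\cdot,y)$ over $A$. By Lemma 2 and $\sum_s\pi(s)L(s,y)=1$, the sum in (2) has absolute value at most
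$$4J\Big(\frac{\min\{1,\,8\iota(y)/J\}}{\pi(A)}+\bar q_A(y)\Big). \tag{6}$$
Square (6), multiply by $\pi(A)\mu(y)$, and sum over $y$ and these bins. Using (4) and $\bar q_A^2\le\bar q_A$, the result is
$$O\big(H^2\log T/\xi+J^2\cdot H/J\big)=O(HJ).$$
This proves (iii).

**Range.** The bound (6) is at most $8J/\xi$, so $\kappa\le17J/\xi$. Since $H\ge\log T$,
$$\gamma\kappa\le\frac{17\log T}{60H}\le\frac13 .$$
The bounds on $o$ follow from its definition. ∎

**Lemma 5 (Weight updates).** Let $\pi_t$ be the distribution to which (3) is applied in round $t$. Suppose that, given the past, $p_t\sim\mu_t$. Suppose that, given also $p_t$, the estimate $\hat\ell_t(s)$ equals $a_t(s,p_t)$ plus centered $\kappa_t(s,p_t)$-sub-Gaussian noise, where $|a_t|\le2\kappa_t$ and $\gamma\kappa_t\le1/3$. Put $\tilde\ell_t(s)=\sum_y\mu_t(y)a_t(s,y)$. Then
$$\mathbb E\sum_t\big(\pi_t\tilde\ell_t-\tilde\ell_t(p_t^*)\big)\le\frac{\Lambda H+2}\gamma+6\gamma\,\mathbb E\sum_t\sum_{s,y}\pi_t(s)\mu_t(y)\kappa_t(s,y)^2 .$$

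*Proof.* Let $Z_t=\sum_s\pi_t(s)e^{-\gamma\hat\ell_t(s)}$. Update (3) changes $\log\pi(s)$ by at least $-\gamma\hat\ell_t(s)-\log Z_t-2/T$. At all times $\log\pi(s)\in[-H,0]$. Summing within each run of the reference gives
$$\sum_t\big(-\gamma\hat\ell_t(p^*_t)-\log Z_t\big)\le\Lambda H+2. \tag{7}$$
Given the past and $p_t$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$$\mathbb E\,e^{-\gamma\hat\ell_t(s)}\le e^{-\gamma a_t+\gamma^2\kappa_t^2/2}\le1-\gamma a_t+6\gamma^2\kappa_t^2 .$$
Use $\log Z_t\le Z_t-1$ and take expectations in (7). ∎

**Proof of Theorem 1.** If $\xi>1$, then $H\Lambda^{1/3}(T\log T)^{2/3}=\xi T\log T/60\ge T/60$. The regret is at most $3T$, so the claim holds.

Otherwise, Lemma 4(iv) and the bounds $f_t\le1$, $b_t\le2$ give $|a_t|\le2\kappa_t$ and $\gamma\kappa_t\le1/3$. By Hölder's inequality, $k^f\eta^f_t+k^b\eta_t^b$ is $(|k^f|+|k^b|)$-sub-Gaussian. Hence Lemma 5 applies. By Lemma 4(i) and (ii),
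$$\mu_t\ell_t-\ell_t(p_t^*)\le\pi_t\tilde\ell_t-\tilde\ell_t(p_t^*)+O(H\log^2T/J).$$
Summing over $t$ and using Lemmas 5 and 4(iii) gives
$$\mathrm{Reg}(T)=O\Big(\frac{TH\log^2T}J+\frac{\Lambda H}\gamma+\gamma THJ\Big).$$
Each of the three terms equals $H\Lambda^{1/3}(T\log T)^{2/3}$. ∎

**Proof of Theorem 2.** Choose the constants with $\Lambda=1$. As before, we may assume $\xi\le1$. Let $\alpha_m=\mathbb P(m_t=m)$.

Keep one distribution $\pi_{m,t}$ for each device, initially uniform, and play $p_t\sim\pi_{m_t,t}$. Form $k^b$ and $o$ from the pooled distribution $\bar\pi_t=\sum_m\alpha_m\pi_{m,t}$. In every round, update the distribution of every device $m$ by (3), using
$$\hat\ell_{m,t}(s)=\hat f_m(s)+k^b(s,p_t)z_t^b-o(s).$$

For any $\pi$ and any layer $v$, we have $\mathbb P(v\in Y)=\mathbb EW(\{s:v\in s\})=\mathbb P(v\in S)$. On a chain these probabilities determine the law, so $\mu=\pi$. Given the past and $b_t$, it follows that $p_t\sim\bar\pi_t=\mu_t$.

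The mean of $\hat\ell_{m,t}$ is therefore $\hat f_m+\tilde b_t$. Lemma 4 with $f=0$ gives
$$\tilde b_t\le b_t,\qquad \bar\pi_t(b_t-\tilde b_t)\le O(H\log^2T/J).$$
Let $p_m^*$ be the reference of device $m$. Replacing $f_t$ by the profiles costs at most $2\rho T$, so
$$\mathrm{Reg}(T)\le2\rho T+O\Big(\frac{TH\log^2T}J\Big)+\sum_m\alpha_m\,\mathbb E\sum_t\Big[\pi_{m,t}(\hat f_m+\tilde b_t)-(\hat f_m+\tilde b_t)(p_m^*)\Big].$$
Since $|\hat f_m-o|\le2$, Lemma 5 applies to each device with a single run. After averaging with the weights $\alpha_m$, its second-moment term is taken under $\bar\pi_t\otimes\mu_t$, and so is $O(HJ)$ per round. We obtain the same three terms as in Theorem 1, with $N=n+1$. ∎

## Proofs of the Regret Lower Bounds

In all instances $\tau_t=0$, so the tensor sizes play no role. Unless stated otherwise, the noises are independent standard Gaussians.

**Proof of Theorem 3(a).** Use $\Lambda$ consecutive blocks of $T'=\lfloor T/\Lambda\rfloor$ rounds, each with a single active device. We choose the instance for a block after fixing the instances of all earlier blocks.

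Let $d=\min\{n,\lfloor T'^{1/3}\rfloor\}\ge8$ and $\Delta=\frac18\sqrt{d/T'}\le1/(8d)$. Fix a set $V_0$ of $d$ layers, and let $x(p)\in\{0,1\}^d$ be the indicator vector of $V_0\setminus p$. For $\theta\in\mathbb R^d$, put
$$f(p)=\frac{|V_0\cap p|}{2d},\qquad g(p)=\sum_{v\in V_0\setminus p}\Big(\frac1{2d}+\theta_v\Big).$$
Then $\ell(p)=\frac12+\langle\theta,x(p)\rangle$. Let $\mathbb E_0$ refer to $\theta=0$ in the current block, and define
$$\Sigma=\frac1{2T'}\,\mathbb E_0\sum_{t\in\text{block}}x(p_t)x(p_t)^\top+\frac1{2N}\sum_{p\in\mathcal P}x(p)x(p)^\top .$$

The ancestors of a layer $v$ form a partition both with and without $v$. So every coordinate vector is a difference $x(p)-x(p')$, and $\Sigma$ is invertible. Let $p^*$ maximize $x(p)^\top\Sigma^{-1}x(p)$, and call the maximum $\sigma$. Under the distribution on $\mathcal P$ that defines $\Sigma$, this quantity has mean $d$. Hence $\sigma\ge d$.

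Choose $\theta=-\Delta\Sigma^{-1}x(p^*)/\sigma$. Then $\langle\theta,x(p^*)\rangle=-\Delta$, and the Cauchy–Schwarz inequality gives $|\langle\theta,x(p)\rangle|\le\Delta$ for all $p$. Thus $|\theta_v|\le2\Delta\le1/(4d)$, and Assumption 1 holds. Moreover,
$$\mathbb E_0\sum_{t\in\text{block}}\langle\theta,x(p_t)\rangle^2\le2T'\,\theta^\top\Sigma\theta\le\frac{2T'\Delta^2}d=\frac1{32}. \tag{8}$$

Under $\theta$, the regret of the block against $p^*$ is the mean of
$$R=\sum_{t\in\text{block}}\big(\Delta+\langle\theta,x(p_t)\rangle\big)\in[0,2T'\Delta].$$
By (8) and the Cauchy–Schwarz inequality, $\mathbb E_0R\ge T'\Delta(1-\sqrt{2/d})\ge T'\Delta/2$. Also by (8), the Kullback–Leibler divergence between the histories under $0$ and under $\theta$ is at most $1/64$. By Pinsker's inequality, their total variation distance is at most $1/8$. Therefore
$$\mathbb E_\theta R\ge T'\Delta/4=\sqrt{dT'}/32 .$$
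Use $\theta=0$ in the leftover rounds, keeping the last device and reference. Summing over the blocks proves (a). ∎

The remaining parts use the standard argument of [7].

**Lemma 6 (Hidden optimum).** Let $d\ge4$ and $\Delta^2\le d/(4T)$. Let $T_1,\dots,T_d\ge0$ be random variables with sum at most $T$. If $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_j)\le\Delta^2\,\mathbb E_0T_j/2$ for all $j\in[d]$, then $\frac1d\sum_j\mathbb E_jT_j\le T/2$.

*Proof.* Pinsker's inequality gives $\mathbb E_jT_j\le\mathbb E_0T_j+T\sqrt{\Delta^2\mathbb E_0T_j/4}$. By Jensen's inequality, the average is at most $T/d+T\sqrt{\Delta^2T/(4d)}\le T/2$. ∎

**Proof of Theorem 3(b).** Take $w$ disjoint chains of $d=\lceil4(T/w^2)^{1/3}\rceil$ layers each. Identify a partition with its prefix lengths $(u_1,\dots,u_w)$. Let $\Delta=1/(wd)$, so that $\Delta^2\le d/(4T)$. For $j\in[d]^w$, put
$$f=\Delta\sum_i\big(u_i-\mathbf 1[u_i=j_i]\big),\qquad g=\Delta\sum_i(d-u_i).$$
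These are sums of nonnegative layer times and satisfy Assumption 1. The regret in a round is $\Delta$ times the number of chains with $u_i\ne j_i$.

Fix a chain $i$ and the other coordinates of $j$. Apply Lemma 6, where $\mathbb P_0$ omits the indicator of chain $i$ and $T_a$ counts the rounds with $u_i=a$. On average over $j$, each chain contributes regret at least $\Delta T/2$. Hence some $j$ has regret at least $T/(2d)\ge(wT)^{2/3}/10$. ∎

**Proof of Theorem 3(c).** Let $\Delta=\min\{1,\frac12\sqrt{n/T}\}$ and $\eta^f_t=0$. For $j\in[n]$, take
$$f(p)=\Delta\mathbf 1[|p|>j],\qquad g(p)=\Delta\mathbf 1[|p|<j].$$
Assumption 1 holds, and $\ell(p)=\Delta\mathbf 1[|p|\ne j]$. Apply Lemma 6 with $d=n$, where all observations have mean $\Delta$ under $\mathbb P_0$ and $T_j$ counts the rounds with $|p_t|=j$. Some $j$ has regret at least $\Delta T/2$. ∎

**Proof of Theorem 3(d).** Let $d=n/2$ and $\Delta=\min\{1,\frac12\sqrt{d/T}\}$. For $j\in[d]$, let $s_j$ be the partition with prefix lengths $(j,d-j)$, and take
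$$f(p)=\Delta\mathbf 1[|p|\ge d,\ p\ne s_j],\qquad g(p)=\Delta\mathbf 1[|p|<d].$$
These functions satisfy every part of Assumption 1 except submodularity, and $\ell(p)=\Delta\mathbf 1[p\ne s_j]$. Let $\mathbb P_0$ use $f(p)=\Delta\mathbf 1[|p|\ge d]$ instead. Its feedback differs from that of instance $j$ only at $s_j$. Lemma 6, with $T_j$ counting the plays of $s_j$, shows that some $j$ has regret at least $\Delta T/2$. ∎
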